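\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Reception Capacity at Equilibrium: A Short Proof of the Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{reception capacity} of a radio network is the largest number of nodes that can decode a message in one round. Dinitz and Ephraim studied how much of it selfish nodes achieve when a broadcaster earns a constant $c\ge1$ for each neighbor it reaches and pays a constant $d\ge1$ for each neighbor it misses. Their main result is that every $\epsilon$-coarse correlated equilibrium on $n$ nodes achieves an $\Omega(1/\sqrt n-\epsilon)$ fraction of the capacity, and that on some networks none achieves more than an $O((1+\epsilon)/\sqrt n)$ fraction. We give short, self-contained proofs of both bounds. The lower bound comes from applying one linear inequality twice, and the upper bound from averaging one inequality that holds for every outcome. The first argument also gives more: with $m$ edges, the expected number of receptions is at least $\Omega(\sqrt m)-O(\epsilon n)$.
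\end{abstract}

\section{Introduction}

A radio transmission can be heard by many nodes at once. When the center of a star broadcasts, for example, all the leaves receive its message, although the star supports only one point-to-point link at a time. Dinitz and Ephraim~\cite{DE} introduced \emph{reception capacity} to measure this ability, and asked how much of it survives when each node decides for itself whether to transmit. They showed that at equilibrium the worst-case loss is a factor of $\Theta(\sqrt n)$.

The harder half of their result is that every equilibrium has many receptions. Their proof, the only one we know of for approximate coarse correlated equilibria, goes through five lemmas. It sorts the nodes in each outcome into four types and bounds broadcasters and collisions separately. It then splits the graph in two by a threshold on the probability that a node is idle, and compares the degrees within and across the two parts.

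We show that neither the four types nor the threshold is needed. Call a node \emph{busy} if it or one of its neighbors broadcasts. Since nobody gains much by falling silent, the expected number of receptions is at least a constant times the expected number of busy nodes, up to an error of $O(\epsilon n)$. Since nobody gains much by always broadcasting, a constant fraction of every neighborhood is busy in expectation when $\epsilon$ is small. Using this second fact twice, directly on the probabilities, produces the square root in one line, displayed as~\eqref{eq:square} below.

\subsection{Modeling}

A network is a finite simple undirected graph $G=(V,E)$. In a round, each node either broadcasts or is silent. A node \emph{receives} if it is silent and exactly one of its neighbors broadcasts.

\begin{definition}[\cite{DE}]
The \emph{reception capacity} $\opt$ of $G$ is the maximum, over all sets of broadcasters, of the number of nodes that receive.
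\end{definition}

\section{Our Results}

\subsection{Reception Capacity with Self-Interested Agents}

We reprove both halves of the main result of~\cite{DE}, with explicit constants. The game, which has a reward $c\ge1$ and a penalty $d\ge1$, is defined in Section~\ref{sec:game}, as are its $\epsilon$-coarse correlated equilibria ($\epsilon$-CCE). Throughout, $n=|V|$, $m=|E|$, $\epsilon\ge0$, and
\[
\alpha=\frac{cd}{2(c+d)^2},\qquad \beta=\frac{3}{2(c+d)}.
\]

\begin{theorem}\label{thm:lower}
On every graph, every $\epsilon$-CCE has at least $\opt\cdot(\alpha/\sqrt n-\beta\epsilon)$ expected receptions.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $c,d\ge1$ there are arbitrarily large graphs on which, for every $\epsilon$, every $\epsilon$-CCE has at most $\opt\cdot(8c+4d+4\epsilon)/\sqrt{cdn}$ expected receptions.
\end{theorem}

For constant $c$ and $d$ these are the bounds $\opt\cdot\Omega(1/\sqrt n-\epsilon)$ and $\opt\cdot O((1+\epsilon)/\sqrt n)$. As in the proof in~\cite{DE}, the two terms inside the $\Omega$ carry separate constants. Appendix~\ref{app:one}, which the rest of the paper does not use, shows that a common constant also works for large $n$.

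We deduce Theorem~\ref{thm:lower} from a bound of $\alpha\sqrt{2m}-\beta\epsilon n$ on the expected number of receptions. The corresponding bound in~\cite{DE}, for connected graphs, is $\Omega\bigl(\frac{cd}{(c+d)^{5/2}}\sqrt n-\frac{\epsilon}{c+d}n\bigr)$. Thus the leading term has $m$ in place of $n$, and gains a factor of order $\sqrt{c+d}$.

\subsection{Related Work}

\paragraph{Capacity games.}
The game and both asymptotic bounds are due to Dinitz and Ephraim~\cite{DE}. (Their results on the approximability of $\opt$ are independent of these, and we do not revisit them.) We start from the same two deviations as they do, and our Lemma~\ref{lem:broadcast} is a variant of their inequality for the deviation to broadcasting. The graph in Theorem~\ref{thm:upper} is also theirs, up to the choice of parameters. Our contribution is the shorter route from these ingredients to the theorems. Comparing attempted with successful transmissions, as in Lemma~\ref{lem:silent}, goes back to work on the unicast game by Dinitz~\cite{D} and by \'Asgeirsson and Mitra~\cite{AM}.

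\paragraph{Local majorities.}
A \emph{monopoly} is a set of nodes containing a majority of every neighborhood. It is classical that a monopoly has $\Omega(\sqrt n)$ nodes; see Linial, Peleg, Rabinovich and Saks~\cite{LPRS} and Bermond and Peleg~\cite{BP}. Inequality~\eqref{eq:square} is a fractional form of the edge count behind that fact.

\paragraph{Pointwise inequalities.}
Proving an inequality for every outcome and then averaging it over an equilibrium is the method of smoothness~\cite{R} and of its primal-dual form~\cite{NR}. We borrow it for Theorem~\ref{thm:upper}. None of our proofs relies on a cited result.

\section{The Reception Capacity Game}\label{sec:game}

The players are the nodes of $G$. An outcome is a vector $s\in\{0,1\}^V$, where $s_i=1$ means that $i$ broadcasts. Write $N(i)$ for the set of neighbors of $i$, and $\deg(i)=|N(i)|$. Let $r_i(s)$ be the number of nodes that receive from $i$, so that $r_i(s)=0$ when $i$ is silent.

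\begin{definition}[\cite{DE}]
In the \emph{reception capacity game}, a silent player has utility $0$. A broadcaster gains $c$ for each neighbor that receives and loses $d$ for each other neighbor. Equivalently,
\[
u_i(s)=(c+d)\,r_i(s)-d\,s_i\deg(i).
\]
\end{definition}

\begin{definition}
A distribution over outcomes is an \emph{$\epsilon$-CCE} if $\E[u_i(s_{-i},a)-u_i(s)]\le\epsilon$ for all $i\in V$ and $a\in\{0,1\}$. Here $(s_{-i},a)$ is $s$ with coordinate $i$ set to $a$.
\end{definition}

Taking $a=0$ shows that $\E[u_i(s)]\ge-\epsilon$ for every $i$.

\subsection{Notation}

Fix an $\epsilon$-CCE. Let $r(s)=\sum_i r_i(s)$ be the number of receptions, and let $R=\E[r(s)]$. We assume that $G$ has no isolated nodes. Deleting them preserves $R$, $\opt$, $m$ and the equilibrium conditions of the other players, and it decreases $n$, which only strengthens our lower bounds. (If $G$ has no edges, those bounds are trivial.)

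Recall that a node is \emph{busy} if it or one of its neighbors broadcasts. Put
\[
x_j=\Pr[j\text{ is busy}],\qquad T=\sum_j x_j,\qquad \delta=\frac{c-\epsilon}{c+d}.
\]

\subsection{Lower Bound on Successful Receptions}

Each of the two deviations gives one inequality.

\begin{lemma}\label{lem:silent}
$(c+d)R\ge dT/2-\epsilon n$.
\end{lemma}

\begin{proof}
Let $W=\E\bigl[\sum_i s_i\deg(i)\bigr]$. Summing $\E[u_i(s)]\ge-\epsilon$ over all players gives
\begin{equation}\label{eq:silent}
(c+d)R\ge dW-\epsilon n.
\end{equation}
A broadcaster $i$ makes $1+\deg(i)\le2\deg(i)$ nodes busy, so $T\le2W$.
\end{proof}

\begin{lemma}\label{lem:broadcast}
For every node $i$, we have $\sum_{j\in N(i)}x_j\ge\delta\deg(i)$.
\end{lemma}

\begin{proof}
Every outcome $s$ satisfies
\[
u_i(s_{-i},1)-u_i(s)\ \ge\ c\deg(i)-(c+d)\,\bigl|\{j\in N(i): j\text{ is busy in }s\}\bigr|.
\]
Indeed, if $s_i=0$ this is an equality, because by broadcasting $i$ would reach exactly those neighbors that are not busy in $s$. If $s_i=1$, the left side is $0$ and the right side is $-d\deg(i)$. Taking expectations gives $(c+d)\sum_{j\in N(i)}x_j\ge c\deg(i)-\epsilon\ge(c-\epsilon)\deg(i)$.
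\end{proof}

\begin{theorem}\label{thm:edges}
$R\ge\alpha\sqrt{2m}-\beta\epsilon n$.
\end{theorem}

\begin{proof}
If $\delta\ge0$, then two applications of Lemma~\ref{lem:broadcast} give
\begin{equation}\label{eq:square}
T^2\ \ge\ \sum_i x_i\sum_{j\in N(i)}x_j\ \ge\ \delta\sum_i x_i\deg(i)\ =\ \delta\sum_j\sum_{i\in N(j)}x_i\ \ge\ \delta^2\sum_j\deg(j)\ =\ 2m\delta^2.
\end{equation}
So $T\ge\delta\sqrt{2m}$, which is trivially true for $\delta<0$ as well. By Lemma~\ref{lem:silent} and $\sqrt{2m}\le n$,
\[
(c+d)R\ \ge\ \frac{d(c-\epsilon)}{2(c+d)}\sqrt{2m}-\epsilon n\ \ge\ \frac{cd}{2(c+d)}\sqrt{2m}-\frac32\epsilon n.\qedhere
\]
\end{proof}

Since $2m\ge n$, we get $R\ge n(\alpha/\sqrt n-\beta\epsilon)$. Theorem~\ref{thm:lower} follows because $\opt\le n$ and $R\ge0$.

\subsection{Upper Bound on Successful Receptions}

Following~\cite{DE}, we use a clique with pendant leaves. When several clique nodes broadcast, their loss in utility offsets all the receptions at their leaves.

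\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take any integer $q\ge d$ and let $k=\lceil2cq/d\rceil+1$, so that $d(k-1)\ge2cq$ and $k\le4cq/d$. Form a clique on $k$ \emph{hubs}, and attach $q$ leaves to each hub. Then $n=k(q+1)$. If exactly the hubs broadcast then every leaf receives, so $\opt\ge kq\ge n/2$.

Let $U(s)$ be the total utility of the hubs. We claim that every outcome satisfies
\begin{equation}\label{eq:pointwise}
r(s)+U(s)/c\ \le\ 2(k+q).
\end{equation}
Suppose that $t$ hubs broadcast, so that $r(s)\le k+tq$. If $t\le1$, then $U(s)\le c(k+q)$. If $t\ge2$, then no hub receives, so $U(s)\le t\bigl(cq-d(k-1)\bigr)\le-ctq$. In both cases~\eqref{eq:pointwise} holds.

In an $\epsilon$-CCE we have $\E[U(s)]\ge-\epsilon k$, so averaging~\eqref{eq:pointwise} gives $R\le2(k+q)+\epsilon k/c$. From $kq\le n$ and $c/d\le k/q\le4c/d$ we get $k\le2\sqrt{cn/d}$ and $q\le\sqrt{dn/c}$. Therefore
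\[
R\ \le\ (4c+2d+2\epsilon)\sqrt{\frac{n}{cd}}\ \le\ \opt\cdot\frac{8c+4d+4\epsilon}{\sqrt{cdn}}.\qedhere
\]
\end{proof}

\section{Open Questions}

Theorems~\ref{thm:lower} and~\ref{thm:upper} leave a constant-factor gap, even for $c=d=1$ and $\epsilon=0$. What is the right constant? Also, Dinitz and Ephraim ask about equilibria in the SINR model. The middle equality in~\eqref{eq:square} uses the symmetry of adjacency. Is there a substitute for it when interference is additive and need not be symmetric?

\appendix
\section{A Common Constant in the Lower Bound}\label{app:one}

One could read $\Omega(1/\sqrt n-\epsilon)$ as requiring the same constant on both terms. This is more than the proof in~\cite{DE} provides, but it follows from sharpening the first step of~\eqref{eq:square}.

\begin{theorem}
Fix $c,d\ge1$. On every graph with sufficiently many nodes, every $\epsilon$-CCE satisfies $R\ge\opt\cdot(1/\sqrt n-\epsilon)/(c+2d)$.
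\end{theorem}

\begin{proof}
We first show that there is an $n_0=n_0(c,d)$ such that $(c+2d)R\ge\sqrt n-\epsilon n$ on connected graphs with $n\ge n_0$. We may assume $\epsilon\le1/\sqrt n$, so $\delta\ge0$. Write $x_j=b_j+h_j$, where $b_j=\Pr[s_j=1]$. A silent busy node either receives or has at least two broadcasting neighbors, so $\sum_jh_j\le(W+R)/2$. Also $x_ix_j\le h_ih_j+b_i+b_j$. Hence~\eqref{eq:square} gives
\[
2m\delta^2\ \le\ \sum_i\sum_{j\in N(i)}x_ix_j\ \le\ \Bigl(\frac{W+R}{2}\Bigr)^2+2W\ \le\ \Bigl(\frac{W+R}{2}+2\Bigr)^2.
\]
Together with~\eqref{eq:silent}, this yields
\[
(c+2d)R\ \ge\ d(W+R)-\epsilon n\ \ge\ 2d\delta\sqrt{2m}-4d-\epsilon n.
\]
Now $m\ge n-1$ and $2d\delta=2cd/(c+d)-o(1)\ge1-o(1)$. So $2d\delta\sqrt{2m}-4d\ge(\sqrt2-o(1))\sqrt n$, which exceeds $\sqrt n$ for large $n$.

For a general graph, possibly with isolated nodes, again assume $\epsilon\le1/\sqrt n$. The equilibrium induces an $\epsilon$-CCE on each component. By the above, a component with $n'\ge n_0$ nodes contributes at least $n'(1/\sqrt n-\epsilon)/(c+2d)$ to $R$. By Theorem~\ref{thm:edges}, a component with $2\le n'<n_0$ nodes contributes at least $n'(\alpha/\sqrt{n_0}-\beta/\sqrt n)$, which also meets this bound once $n$ is large. Summing over components finishes the proof, since $\opt$ is at most the number of non-isolated nodes.
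\end{proof}

\end{document}
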